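# UNIFORM CONSISTENCY OF KERNEL REGRESSION ON ALL OF EUCLIDEAN SPACE WITH DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

This paper determines when the Nadaraya–Watson estimator is uniformly consistent on all of $R^d$, without trimming, for continuous regression functions with a limit at infinity. We consider positive, radially decreasing kernels with regular tails, and regressors with a positive density. For independent data with additive noise, a suitable bandwidth exists if and only if the kernel decays at an exactly exponential rate and the regressor has all exponential moments. These conditions remain sufficient for strong mixing data with mixing exponent above one, if the response has a moment of order above one. For spherical Weibull-type regressor tails we find the worst-case critical bandwidth, including its constant. It is logarithmic in the sample size and depends on both the mixing exponent and the moments.

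## 1. INTRODUCTION

This paper studies the uniform convergence of kernel regression when the supremum is taken over every point of Euclidean space, including points arbitrarily far from the data.

Hansen (2008) obtained uniform rates for kernel averages of strong mixing data, allowing kernels with unbounded support. His results for averages (Thms. 4 and 5) hold on all of $R^d$. His results for regression (Thms. 8–11) stop at expanding sets, and carry a penalty determined by the smallest value of the regressor density on the set. For independent standard normal regressors these sets have radius at most $(4\ln n/(d+4))^{1/2}$, while the sample extends to about $(2\ln n)^{1/2}$.

Kristensen (2009) and Li, Lu, and Linton (2012) allow more general data, again on expanding sets. Duffy (2015) covers nearly all of the sample when the regressor is integrated. Giné, Koltchinskii, and Zinn (2004) treat weighted suprema of density estimators. We know of no corresponding result for untrimmed kernel regression on the whole space.

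Yet a positive kernel defines the estimator at every $x$, so one may ask whether it is consistent everywhere at once. Some restriction on the regression function is unavoidable, and we assume that it has limits at infinity. Such limits are the target in models identified at infinity (Andrews and Schafgans, 1998).

The answer depends on the tail of the kernel. In the independent additive model, the Gaussian kernel fails for every bandwidth, and so do Student kernels except in a degenerate case. Kernels with exponential tails, such as the logistic, succeed for some bandwidth exactly when the regressor has all exponential moments.

We also locate the critical bandwidth. For the logistic kernel, standard normal regressors, mixing coefficients of order $j^{-\beta}$ with $\beta>1$, and $s>1$ moments of the response, it is

$$h_n^*=\frac{1}{1-s^{-1/2}}\left(\frac{1+\beta}{2\beta\ln n}\right)^{1/2}.$$

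Vanishing bandwidths that exceed $h_n^*$ by a fixed factor work for every such process. Those that fall short by a fixed factor fail for some such process. The price of uniformity is a logarithmic rate of convergence.

Far from the data, an exponential-tailed kernel turns the estimator into an exponentially tilted average. For independent data such averages undergo the freezing transition of Derrida's (1981) random energy model, analyzed for Weibull-type tails by Ben Arous, Bogachev, and Molchanov (2005). Our threshold reduces to their critical point for independent, bounded responses. Biroli and Mézard (2024) found this transition in density estimation at a typical point when the dimension grows like $\ln n$. Here the dimension is fixed, and the transition is produced by the supremum over $x$. That kernel tails can interact with regressor tails is known from Hall's (1987) study of Kullback–Leibler loss.

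Our upper bounds combine a truncation argument like that of Rio (1995) with Hlawka's (1961) integration by parts. Our counterexample uses long sojourns in rare states, an idea from Doukhan, Massart, and Rio (1994).

Section 2 gives a bound for the relative error of kernel averages, the characterization of kernels and regressors, and the critical bandwidth. Section 3 treats rates of convergence, correlated regressors, and local linear regression. All proofs are collected in the Appendix.

Throughout, $|x|$ is the Euclidean norm, $\|Z\|_r=(E|Z|^r)^{1/r}$, and bandwidths are nonrandom.

## 2. GENERAL RESULTS

### 2.1. Kernel Averages and a Relative Error Bound

Let $\{Y_i,X_i\}\in R\times R^d$ be the data and $m(x)=E(Y_0|X_0=x)$. The Nadaraya–Watson estimator is

$$\hat m(x)=\frac{\sum_{i=1}^nY_i\,k((x-X_i)/h)}{\sum_{i=1}^nk((x-X_i)/h)}.$$

A kernel with bounded support leaves $\hat m$ undefined far from the sample, so we take $k$ to be positive.

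**Assumption 1.** $k(u)=\exp(-V(|u|))$, where $V$ is nondecreasing and continuously differentiable on $[0,\infty)$, and $V'(t)\to\lambda\in[0,\infty]$ as $t\to\infty$. If $d\ge2$ and $0<\lambda<\infty$, then $k$ is also $d$ times continuously differentiable, with $|\partial^ak|\le\Lambda k$ for some $\Lambda<\infty$ and all $a\in\{0,1\}^d$.

The Gaussian kernel has $\lambda=\infty$ and Student kernels have $\lambda=0$. The logistic kernel $\cosh^{-2}(|u|/2)$, the kernel $\exp(-(1+|u|^2)^{1/2})$, and the univariate Laplace kernel have $\lambda=1$.

**Assumption 2.** $\{Y_i,X_i\}$ is strictly stationary, with strong mixing coefficients $\alpha_j\le Aj^{-\beta}$ for some $A<\infty$ and $\beta>1$. The regressor has an everywhere positive density $f$. In addition, one of the following holds:

(a) $E|Y_0|^s<\infty$ for some $1<s<\infty$;

(b) $E(|Y_0|^p|X_0=x)\le B(1+|x|)^B$ for some $p>1$ and $B<\infty$, in which case we set $s=\infty$.

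Put $b=\beta/(1+\beta)$. When a mixing bound holds for every exponent we write $\beta=\infty$ and $b=1$. The mixing and moment conditions are weaker than those of Hansen (2008, Assumption 2), and no joint densities are required.

Define

$$W_x(y)=\frac{k((x-y)/h)}{Ek((x-X_0)/h)},\qquad m_h(x)=EY_0W_x(X_0),\qquad \Delta_Y(x)=\frac1n\sum_{i=1}^nY_iW_x(X_i)-m_h(x).$$

Thus $\Delta_Y$ is the error of a kernel average relative to the smoothed density. Writing $\Delta_1$ for the case $Y_i=1$, we have

$$\hat m(x)-m_h(x)=\frac{\Delta_Y(x)-m_h(x)\Delta_1(x)}{1+\Delta_1(x)}.\tag{1}$$

Partition $R^d$ into a grid of cubes $I_j$ of side $h$, and let $G_j$ be the supremum of $W_x(y)$ over $x\in R^d$ and $y\in I_j$.

**THEOREM 1.** *Suppose that Assumptions 1 and 2 hold with $0<\lambda<\infty$ and $\beta<\infty$. There is a $C$, depending only on $k,d,A,\beta$, such that for all $n$, $h$, and $1<r\le2$,*

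$$E\sup_{x\in R^d}|\Delta_Y(x)|\le Cn^{-b(1-1/r)}\sum_jG_j\,\|Y_01(X_0\in I_j)\|_r.\tag{2}$$

No lower bound on $f$ appears in (2). The $G_j$ are finite because, for an exponential-tailed kernel, the relative weight of two points is bounded uniformly in $x$.

### 2.2. Kernels and Regressors

Let $\Pi(x)=x/(1+|x|)$. Let $\mathcal M$ be the class of functions $g\circ\Pi$ with $g$ continuous on the closed unit ball. Its members have radial limits $m(\infty v)=\lim_{t\to\infty}m(tv)$ for $v\neq0$. Let $\mathcal M_0\subset\mathcal M$ consist of those whose limit is the same in all directions.

When $d=1$, $\mathcal M$ contains every bounded, monotone, continuous function. When $d\ge2$ it excludes nonconstant single-index functions. The property we study is

$$\sup_{x\in R^d}|\hat m(x)-m(x)|\to_p0.\tag{3}$$

**THEOREM 2.** *Suppose that Assumptions 1 and 2 hold with $0<\lambda<\infty$, and that*

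$$Ee^{t|X_0|}<\infty\quad\text{for all }t>0.\tag{4}$$

*If $h=o(1)$ and $\ln Ee^{t|X_0|/h}=o(\ln n)$ for every $t>0$, then (3) holds whenever $m\in\mathcal M_0$, and whenever $d=1$ and $m\in\mathcal M$.*

Under (4), any bandwidth that decreases slowly enough meets the condition. For the converse we use the simplest model.

**Assumption 3.** $Y_i=m(X_i)+e_i$, where $\{X_i\}$ and $\{e_i\}$ are independent i.i.d. sequences. The regressor has an everywhere positive density $f$. The error is nondegenerate, has mean zero, and has a finite moment of some order $p>1$.

For $m\in\mathcal M$ this implies Assumption 2 with $\beta=s=\infty$.

**THEOREM 3.** *Suppose that Assumptions 1 and 3 hold and $m\in\mathcal M$.*

*(i) If $\lambda=\infty$, then (3) fails for every bandwidth sequence.*

*(ii) If $\lambda=0$, then (3) fails for every bandwidth sequence unless $m(\infty v)=EY_0$ for all $v\ne0$.*

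*(iii) If $0<\lambda<\infty$ and (4) fails, then (3) fails for every sequence $h=o(1)$.*

*Consequently, some sequence $h=o(1)$ gives (3) for all $m\in\mathcal M_0$ if and only if $0<\lambda<\infty$ and (4) holds.*

Parts (i) and (ii) follow from the behavior of $\hat m$ along a ray. For $\lambda<\infty$ and a unit vector $\theta$,

$$\hat m(\infty\theta)=\frac{\sum_iY_i\exp(\lambda\theta'X_i/h)}{\sum_i\exp(\lambda\theta'X_i/h)}.\tag{5}$$

Heavy-tailed kernels revert to the sample mean. Light-tailed kernels revert to one extreme observation, as is familiar for the Gaussian kernel. Only exponential tails can both localize and average. Part (iii) is related to O'Brien's (1980) criterion for the maximum of a sample to be negligible relative to its sum.

### 2.3. The Critical Bandwidth

To find the exact bandwidth requirement we specify the regressor tail on a logarithmic scale.

**Assumption 4.** $\ln f$ is locally bounded, and $\ln f(x)=-c|x|^\gamma(1+o(1))$ as $|x|\to\infty$, for some $c>0$ and $\gamma>1$.

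The function $\psi(\zeta)=\gamma\zeta^{\gamma-1}-(\gamma-1)\zeta^\gamma$ increases from 0 to 1 on $[0,1]$. Let $\zeta_s\in(0,1]$ solve $\psi(\zeta_s)=1-1/s$, and define

$$R_n=\left(\frac{b\ln n}{c}\right)^{1/\gamma},\qquad h_n^*=\frac{\lambda}{\gamma c\,(\zeta_sR_n)^{\gamma-1}}.\tag{6}$$

For standard normal regressors $\zeta_s=1-s^{-1/2}$, which gives the formula in Section 1.

**THEOREM 4.** *Suppose that Assumptions 1, 2, and 4 hold with $0<\lambda<\infty$, that $h=o(1)$, and that*

$$\liminf_{n\to\infty}h/h_n^*>1.\tag{7}$$

*Then $\sup_{x\in R^d}|\Delta_Y(x)|=O_p(n^{-\nu})$ for some $\nu>0$. If also $m\in\mathcal M$, then (3) holds.*

**THEOREM 5.** *Suppose that $k$ and $f$ satisfy Assumptions 1 and 4 with $0<\lambda<\infty$, and that $h=o(1)$.*

*(i) Let $\beta,s\in(1,\infty]$, not both infinite. If $\liminf h/h_n^*<1$, there is a process satisfying Assumption 2, with regressor density $f$ and $m=0$, for which (3) fails. It is i.i.d. if $\beta=\infty$ and has bounded $Y_i$ if $s=\infty$. If $s>2$, it also satisfies conditions (5)–(7) of Hansen (2008).*

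*(ii) Let $\beta=s=\infty$. If $\limsup h/h_n^*<1$, then (3) fails in every model satisfying Assumption 3 with regressor density $f$ and $m\in\mathcal M$.*

The threshold has a geometric interpretation. Set

$$z=\left(\frac{\lambda}{\gamma ch}\right)^{1/(\gamma-1)}.\tag{8}$$

Lemma 3 in the Appendix shows that the population weights at $x$ concentrate near the projection of $x$ on the ball of radius $z$. The estimator thus trims itself. Condition (7) keeps $z$ below $\zeta_sR_n$. Here $R_n$ is the radius that the sample must reach despite its dependence, and $\zeta_s$ provides a margin against large responses in the tails.

The threshold does not depend on $d$, and every finite $\beta$ or $s$ raises it. The process in part (i) is built from the bandwidth sequence, whereas part (ii) applies to all the additive models. We do not treat the boundary case $h/h_n^*\to1$.

## 3. APPLICATIONS

### 3.1. Rate of Convergence

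The stochastic error in Theorem 4 is polynomially small, so the rate is set by the bias.

**THEOREM 6.** *Suppose that Assumptions 1 and 4 hold with $0<\lambda<\infty$, $f$ is continuously differentiable, and $m$ is twice continuously differentiable with $\nabla m=0$ outside a bounded set.*

*(i) Under the conditions of Theorem 4, $\sup_{x\in R^d}|\hat m(x)-m(x)|=O_p(h^2)$. For $h=Mh_n^*$ with fixed $M>1$, this is $O_p((\ln n)^{-2(\gamma-1)/\gamma})$.*

*(ii) Under Assumption 3, with $m$ not constant, no sequence $h=o(1)$ makes the supremum $o_p((\ln n)^{-2(\gamma-1)/\gamma})$.*

With standard normal regressors the best rate on the whole space is therefore $1/\ln n$. On compact sets the same estimator attains $(\ln n/n)^{2/(d+4)}$ with a smaller bandwidth, and no bandwidth serves both purposes. This limitation concerns the fixed-bandwidth estimator. It does not apply to nearest neighbor or other locally adaptive methods.

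### 3.2. Correlated Regressors

Assumption 4 requires the regressor tail to have the same shape as the kernel. For limits that vary with direction, this matching cannot be dropped.

**THEOREM 7.** *Suppose that Assumptions 1 and 3 hold with $0<\lambda<\infty$, $X_0\sim N(0,\Sigma)$, $m\in\mathcal M$, and $h=o(1)$. If (3) holds, then $m(\infty v)=m(\infty\,\Sigma v)$ for all $v\ne0$.*

Consistency for all $m\in\mathcal M$ thus forces $\Sigma$ to be proportional to the identity. Conversely, $\mathcal M$ is invariant under nonsingular linear maps, so Theorem 4 applies to the regressors $\Sigma^{-1/2}X_i$. Sphering the data is optional on compact sets, but here it is necessary.

### 3.3. Local Linear Regression

Autoregression functions are often unbounded but asymptotically linear. Take $d=1$, and let $(\tilde m(x),\tilde m^{(1)}(x))$ be the pair $(a_0,a_1)$ that minimizes

$$\sum_{i=1}^nk\left(\frac{x-X_i}{h}\right)\big(Y_i-a_0-a_1(X_i-x)\big)^2.$$

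**THEOREM 8.** *Suppose that $d=1$, Assumptions 1, 2, and 4 hold with $0<\lambda<\infty$, $h=o(1)$, and (7) holds. If $m$ is differentiable with $m'\in\mathcal M$, then*

$$\sup_{x\in R}|\tilde m^{(1)}(x)-m'(x)|\to_p0\qquad\text{and}\qquad\sup_{x\in R}\frac{|\tilde m(x)-m(x)|}{1+|x|}\to_p0.$$

The bandwidth condition is the same as for Nadaraya–Watson regression, and the two limiting slopes $m'(\pm\infty)$ are estimated consistently. The stationary Gaussian first-order autoregression, with $X_i=Y_{i-1}$, is covered with $\beta=s=\infty$.

## REFERENCES

Andrews, D.W.K. & M.M.A. Schafgans (1998) Semiparametric estimation of the intercept of a sample selection model. *Review of Economic Studies* 65, 497–517.

Ben Arous, G., L.V. Bogachev, & S.A. Molchanov (2005) Limit theorems for sums of random exponentials. *Probability Theory and Related Fields* 132, 579–612.

Biroli, G. & M. Mézard (2024) Kernel density estimators in large dimensions. arXiv:2408.05807.

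Derrida, B. (1981) Random-energy model: An exactly solvable model of disordered systems. *Physical Review B* 24, 2613–2626.

Doukhan, P., P. Massart, & E. Rio (1994) The functional central limit theorem for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 30, 63–82.

Duffy, J.A. (2015) Uniform convergence rates over maximal domains in structural nonparametric cointegrating regression. arXiv:1505.01787.

Giné, E., V. Koltchinskii, & J. Zinn (2004) Weighted uniform consistency of kernel density estimators. *Annals of Probability* 32, 2570–2605.

Hall, P. (1987) On Kullback–Leibler loss and density estimation. *Annals of Statistics* 15, 1491–1519.

Hansen, B.E. (2008) Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* 24, 726–748.

Hlawka, E. (1961) Funktionen von beschränkter Variation in der Theorie der Gleichverteilung. *Annali di Matematica Pura ed Applicata* 54, 325–333.

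Ibragimov, I.A. (1962) Some limit theorems for stationary processes. *Theory of Probability and Its Applications* 7, 349–382.

Kristensen, D. (2009) Uniform convergence rates of kernel estimators with heterogeneous dependent data. *Econometric Theory* 25, 1433–1445.

Li, D., Z. Lu, & O. Linton (2012) Local linear fitting under near epoch dependence: Uniform consistency with convergence rates. *Econometric Theory* 28, 935–958.

O'Brien, G.L. (1980) A limit theorem for sample maxima and heavy branches in Galton–Watson trees. *Journal of Applied Probability* 17, 539–545.

Rio, E. (1995) A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws. *Annals of Probability* 23, 918–937.

## APPENDIX

We write $C$ for generic constants, $\tau=\lambda/h$, and $y_j$ for the center of $I_j$. Let $Q_x$ be the distribution with density $q_x=W_xf$, so that $m_h(x)=\int m\,dQ_x$.

If $0<\lambda<\infty$, then for each $\epsilon>0$ and all $t,t'\ge0$,

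$$|V(t)-V(t')-\lambda(t-t')|\le\epsilon\lambda|t-t'|+C_\epsilon.\tag{A.1}$$

By the triangle inequality, $k((x-X_0)/h)/k((x-y)/h)\ge\exp(-C_\epsilon-(1+\epsilon)\tau|X_0-y|)$. Taking expectations,

$$\sup_xW_x(y)\le\frac{e^{C_\epsilon}}{E\exp(-(1+\epsilon)\tau|X_0-y|)}.\tag{A.2}$$

Under Assumption 4, for each $\epsilon>0$ and all $y$,

$$|\ln f(y)+c|y|^\gamma|\le\epsilon c|y|^\gamma+C_\epsilon.\tag{A.3}$$

**LEMMA 1.** *Let $Z_i$ be strictly stationary with $\alpha_j\le Aj^{-\beta}$ and $1<\beta<\infty$. For $1<r\le2$,*

$$E\Big|\frac1n\sum_{i=1}^nZ_i-EZ_0\Big|\le C(A,\beta)\,n^{-b(1-1/r)}\|Z_0\|_r.$$

**Proof.** Normalize $\|Z_0\|_r=1$. Set $T=n^{b/r}$ and $Z_i'=Z_i1(|Z_i|\le T)$. Then $E|Z_0-Z_0'|\le T^{1-r}=n^{-b(1-1/r)}$ and $EZ_0'^2\le T^{2-r}=T^2n^{-b}$.

Ibragimov's (1962) inequality states that variables bounded by $T$, with strong mixing coefficient $\alpha$, have covariance at most $4\alpha T^2$ in absolute value. Hence

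$$|\mathrm{Cov}(Z_0',Z_j')|\le T^2\min(n^{-b},4Aj^{-\beta}).$$

Splitting the sum over $j\geq 0$ at $n^{1-b}$, and using $\beta(1-b)=b$, we find that it is at most $CT^2n^{1-2b}$. The average of the $Z_i'$ therefore has standard deviation at most $CTn^{-b}=Cn^{-b(1-1/r)}$. ■

**Proof of Theorem 1.** Fix a cube $I_j=\prod_l(v_l-h,v_l]$. For $a\in\{0,1\}^d$, let $F_a$ be the face of its closure on which $t_l=v_l$ whenever $a_l=0$. Give $F_a$ Lebesgue measure of dimension $|a|=\sum_la_l$, so that its mass is $h^{|a|}$. The fundamental theorem of calculus, applied in each coordinate, gives for $y\in I_j$

$$W_x(y)=\sum_a(-1)^{|a|}\int_{F_a}\partial^aW_x(t)\,1(y\le t)\,dt,$$

where the inequality $y\le t$ is coordinatewise. By Assumption 1, $|\partial^aW_x(t)|\le Ch^{-|a|}G_j$ on $F_a$. For $d=1$ this holds almost everywhere because $V'$ is bounded.

Let $D_j(t)$ be the centered sample average of $Y_i1(X_i\in I_j,\,X_i\le t)$. Then

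$$\sup_x|\Delta_Y(x)|\le C\sum_jG_j\sum_ah^{-|a|}\int_{F_a}|D_j(t)|\,dt.$$

Lemma 1 gives $E|D_j(t)|\le Cn^{-b(1-1/r)}\|Y_01(X_0\in I_j)\|_r$, and (2) follows. ■

**Proof of Theorem 2.** We may take $\beta<\infty$. By (4), case (b) of Assumption 2 implies case (a) with $s=p$, so we may also take $s<\infty$. Fix $r\in(1,2]$ with $\omega=1/r-1/s>0$.

The first step is to bound the stochastic error. Let $M$ be a median of $|X_0|$. Equation (A.2) with $\epsilon=1$ gives $G_j\le Ce^{2\tau(|y_j|+M)}$, and $e^{2\tau M}\le2Ee^{2\tau|X_0|}=n^{o(1)}$. By the Hölder and Markov inequalities, with $t=(2\lambda+1)/\omega$,

$$\|Y_01(X_0\in I_j)\|_r\le CP(X_0\in I_j)^\omega\le Ce^{-(2\lambda+1)|y_j|/h}\big(Ee^{t|X_0|/h}\big)^\omega.$$

Because $\sum_je^{-|y_j|/h}\le C$, the sum in (2) is $n^{o(1)}$. The same holds with $Y_i=1$. Since $m_h$ is bounded, (1) gives $\sup_x|\hat m-m_h|\to_p0$.

The second step is to bound the bias. Suppose that a set $F'$ lies within distance $\rho$ of $x$, and a set $F$ lies at distance at least $\rho+\eta$ from $x$. By (A.1),

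$$Q_x(F)\le Ce^{-\tau\eta/2}/P(X_0\in F').\tag{A.4}$$

Also, balls of a fixed radius with centers in a compact set have probabilities bounded away from zero.

Let $m\in\mathcal M_0$, and choose $M$ so that $m$ is within $\epsilon$ of its limit on $\{|y|\geq M\}$. For $|x|\le M+3$, take $F'=\{|y-x|\le\eta\}$ and $F=\{|y-x|\ge2\eta\}$. By uniform continuity, $m_h\to m$ uniformly on this set.

For $|x|>M+3$, let $F'$ be the unit ball centered at $(M+2)x/|x|$, and let $F=\{|y|\le M\}$. Then $Q_x(F)\le Ce^{-\tau/2}$, so

$$|m_h(x)-m(x)|\le2\epsilon+Ce^{-\tau/2}.\tag{A.5}$$

If $d=1$ and $m\in\mathcal M$, the same argument applies with $F=\{y:y\,\mathrm{sign}(x)\le M\}$. ■

The lower bounds under Assumption 3 use the following fact. Because $e_0$ is nondegenerate, there is an $\eta_0>0$ with $P(|e_0-a|>\eta_0)\ge\eta_0$ for all $a$. Suppose that, at a point $x$ chosen as a function of the regressors, some observation has weight at least $w$ in $\hat m(x)$. Conditioning on the other errors gives

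$$P\big(|\hat m(x)-m(x)|>\eta_0w\mid X_1,\ldots,X_n\big)\ge\eta_0.\tag{A.6}$$

**LEMMA 2.** *Suppose that Assumptions 1 and 3 hold with $0<\lambda<\infty$, and let $S(\rho)=P(|X_0|>\rho)$. Suppose that $\rho_j\to\infty$ and $t_j>0$ satisfy*

$$S(\rho_j-v)\le S(\rho_j)e^{t_jv}\quad\text{for all }v\ge0.$$

*If, for some $\epsilon>0$ and all large $j$, we have $\tau\ge(1+2\epsilon)t_j$ at the sample size $n=\lceil1/S(\rho_j)\rceil$, then (3) fails.*

**Proof.** Put $\tau'=\tau(1+\epsilon)/(1+2\epsilon)\ge(1+\epsilon)t_j$ and $D=\sum_{i=1}^n\exp(-\tau'(\rho_j-|X_i|)_+)$. Since $nS(\rho_j)\le2$,

$$ED=n\int_0^\infty\tau'e^{-\tau'v}S(\rho_j-v)\,dv\le\frac{2\tau'}{\tau'-t_j}\le\frac{2(1+\epsilon)}\epsilon.$$

Some $|X_l|$ exceeds $\rho_j$ with probability at least $1-e^{-1}$. So with probability at least $1/3$ this occurs and $D\le8(1+\epsilon)/\epsilon$.

On that event $|X_l-X_i|\ge(\rho_j-|X_i|)_+$ for all $i$, and (A.1) gives $\sum_ik((X_l-X_i)/h)\le Ck(0)D$. The weight of observation $l$ in $\hat m(X_l)$ is therefore bounded away from zero, and (A.6) completes the proof. ■

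**Proof of Theorem 3.** Fix a unit vector $\theta$. As $t\to\infty$, $|t\theta-X_i|-t\to-\theta'X_i$. The mean value theorem then gives (5) when $\lambda<\infty$. When $\lambda=\infty$, it shows that the weight in $\hat m(t\theta)$ of the almost surely unique maximizer of $\theta'X_i$ tends to one.

Part (i) now follows from (A.6) with $w=1/2$. For part (ii), (5) gives $\hat m(\infty\theta)=n^{-1}\sum_iY_i\to_pEY_0$.

For part (iii), suppose that $Ee^{t|X_0|}=\infty$. Then the continuous function $S(\rho)e^{2t\rho}$ is unbounded. Hence there are $\rho_j\to\infty$ at which it attains its maximum over $(-\infty,\rho_j]$. Lemma 2 applies with $t_j=2t$, because $\tau\to\infty$.

The last statement follows from these three parts and Theorem 2. In part (ii) take $m(x)=e^{-|x|^2}$. ■

**LEMMA 3.** *Suppose that Assumptions 1 and 4 hold with $0<\lambda<\infty$. Let $x^*$ be the projection of $x$ on $\{|y|\le z\}$, with $z$ as in (8), and let $\ell=\max(1,|x^*|)$. For each $\eta\in(0,1)$ there is a $\delta>0$ such that, for each $\epsilon>0$, all small $h$, and all $x$,*

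$$q_x(y)\le e^{-\delta\tau(\ell+|y|)}\ \text{ if }|y-x^*|\ge\eta\ell,\qquad\quad\sup_yq_x(y)\le e^{\epsilon\tau\ell}.$$

**Proof.** Take $h$ small enough that $z\ge1$. If $|x|\le1$, then $Ek((x-X_0)/h)\ge h^d/C$. Since $f$ is bounded, $q_x(y)\le Ch^{-d}e^{-\tau|x-y|/2}$, which gives both claims.

Now let $|x|>1$. Write $x^*=\ell\theta$, $y=\ell v$, and $\mu=(\ell/z)^{\gamma-1}\in(0,1]$, so that $c\ell^\gamma=\mu\tau\ell/\gamma$. Define

$$J(v)=\frac{|x-y|-|x-x^*|}{\ell}+\mu\,\frac{|v|^\gamma-1}{\gamma},\qquad N(v)=1+|v|+\mu|v|^\gamma.$$

By (A.1), (A.3), and $\tau\ell\ge\tau\to\infty$, the density $q_x(y)$ is proportional to $\exp(-\tau\ell[J(v)+E_0(v)])$, where $|E_0(v)|\le2\epsilon N(v)$ for small $h$.

On $\{|v-\theta|\le\epsilon\}$ we have $J+E_0\le C\epsilon$. For small $h$ the normalizing constant is therefore at least $e^{-C\epsilon\tau\ell}$, after enlarging $C$. Thus

$$\ln q_x(y)\le-\tau\ell\,[J(v)-C\epsilon N(v)],\tag{A.7}$$

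with $C$ independent of $\epsilon$.

Let $H(v)=1-\theta'v+(|v|^\gamma-1)/\gamma$. We claim that

$$J(v)\ge(1-\mu)|v-\theta|+\mu H(v).$$

If $|x|\le z$, the first term of $J$ equals $|v-\theta|$, which is at least $1-\theta'v$. If $|x|>z$, then $\mu=1$, and $|x-y|\ge\theta'(x-y)$ shows that the first term is at least $1-\theta'v$. This proves the claim in both cases.

The function $H$ is strictly convex, has minimum value zero at $\theta$, and grows like $|v|^\gamma/\gamma$. Hence $J\ge0$ everywhere, and $J\ge2\delta N$ on $\{|v-\theta|\ge\eta\}$ for some $\delta=\delta(\eta,\gamma)>0$. Taking $\epsilon$ small in (A.7) gives the first claim of the lemma. The second follows because $N$ is bounded on $\{|v-\theta|<\eta\}$ and $\epsilon$ is arbitrary. ■

We record two consequences. Let $B_x=\{y:|y-x^*|<\eta\ell\}$. For small $h$ and all $x$,

$$\int_{B_x^c}(\ell+|y|)^2q_x(y)\,dy\le e^{-\delta\tau\ell/2}.\tag{A.8}$$

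Also, $|\Pi(y)-\Pi(x^*)|\le2|y-x^*|/(1+|x^*|)$ and $|\Pi(x)-\Pi(x^*)|\le1/(1+z)$. Therefore

$$|\Pi(y)-\Pi(x)|\le2\eta+1/(1+z)\quad\text{for }y\in B_x.\tag{A.9}$$

**Proof of Theorem 4.** Because (7) is strict, we may replace $\beta=\infty$ by a large finite value. By (7) there is a $\zeta<\zeta_s$ with $z\le\zeta R_n$ for large $n$, and we may take $\zeta$ as close to $\zeta_s$ as we wish. Put

$$\omega=\zeta^{\gamma-1},\qquad\frac1r=\omega+\frac1s.$$

We first check that $r$ is admissible. We have

$$0<\psi(\zeta)-\omega=(\gamma-1)\omega(1-\zeta)\le-\omega\ln\omega\le1/e.$$

Since $\psi(\zeta)$ increases to $1-1/s$ as $\zeta\uparrow\zeta_s$, it follows that $1/2<1/r<1$ for $\zeta$ near $\zeta_s$. In case (b) of Assumption 2, $r\downarrow1$ as $\zeta\uparrow1$, so we may also assume $r\le p$. Hölder's inequality in case (a), or conditioning in case (b), gives

$$\|Y_01(X_0\in I_j)\|_r\le C(1+|y_j|)^CP(X_0\in I_j)^\omega.\tag{A.10}$$

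Next we bound $G_j$. Set $\tau_0=\gamma c(\zeta R_n)^{\gamma-1}$, so that $\tau\le\tau_0=o(\ln n)$. In (A.2), replace $\tau$ by $\tau_0$. Then restrict the expectation to the unit ball centered at the projection $y^\circ$ of $y$ on the ball of radius $\zeta R_n$. Since $cR_n^\gamma=b\ln n$,

$$\tau_0|y-y^\circ|+c|y^\circ|^\gamma=b\ln n\cdot\phi(|y|/R_n),\qquad\phi(t)=\begin{cases}t^\gamma,&t\le\zeta,\\ \zeta^\gamma+\gamma\omega(t-\zeta),&t>\zeta.\end{cases}$$

Write $t_j=|y_j|/R_n$. Combining this identity with (A.3) and (A.10), we obtain for each $\epsilon>0$, all large $n$, and all $j$,

$$G_j\|Y_01(X_0\in I_j)\|_r\le\exp\big(b\ln n\,[\phi(t_j)-\omega t_j^\gamma+\epsilon(1+t_j^\gamma)]\big).$$

The function $\phi(t)-\omega t^\gamma$ increases on $[0,1]$ and decreases afterwards, and its maximum is $\psi(\zeta)-\omega$. For small $\epsilon$ and large $t_j$, the bracket is below $-\omega t_j^\gamma/2$. For $t\geq1$, the number of cubes with $t_j\le t$ is at most $C(tR_n/h)^d=t^dn^{o(1)}$.

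The sum in (2) is therefore at most $n^{b(\psi(\zeta)-\omega)+o(1)}$, and Theorem 1 yields

$$E\sup_x|\Delta_Y(x)|\le n^{-b(1-1/s-\psi(\zeta))+o(1)}.$$

The exponent is negative because $\zeta<\zeta_s$. This proves the first statement, which also applies to $\Delta_1$.

If $m\in\mathcal M$, then (1) gives $\sup_x|\hat m-m_h|=O_p(n^{-\nu})$ for some $\nu>0$. Finally, $m$ is a bounded, uniformly continuous function of $\Pi(x)$, so (A.8) and (A.9) give $\sup_x|m_h-m|\to0$. ■

**Proof of Theorem 5.** We begin with part (ii). Assumption 4 implies $\ln S(\rho)\sim-c\rho^\gamma$. Hence $S(\rho)\exp((1+\epsilon)c\rho^\gamma)\to\infty$, and there are $\rho_j\to\infty$ at which this function attains its maximum over $[0,\rho_j]$.

By convexity of $\rho^\gamma$, the inequality for $S$ in Lemma 2 holds with $t_j=(1+\epsilon)\gamma c\rho_j^{\gamma-1}$. At $n=\lceil1/S(\rho_j)\rceil$ we have $\rho_j\sim R_n$, so $t_j\sim(1+\epsilon)\lambda/h_n^*$. Lemma 2 applies when $\epsilon$ is small.

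Part (i) takes three steps.

*Step 1: the process.* Choose $\zeta>\zeta_s$, with $\zeta<1$ if $s<\infty$, and integers $n_1\ge2$, $n_{j+1}\ge n_j^4$, such that $z\ge\zeta R_n$ at each $n=n_j$. Let $L_j=\lceil n_j^{1-b}\rceil$.

Independently for each level $j\ge1$ and each integer $t$, start a block of level $j$ at time $t$ with probability $1/n_j$. The block covers $t,\ldots,t+L_j-1$ and carries an independent symmetric sign. Let $J_i$ be the highest level covering time $i$, with $J_i=0$ if there is none. Both $P(J_0\ge j)$ and $p_j=P(J_0=j)$ are of exact order $n_j^{-b}$.

Let $U_i$ denote the first coordinate of $X_i$. Set $a_0=-\infty$, and let $a_j$ be the point above which the first marginal of $f$ has mass $P(J_0\ge j)$. By Assumption 4 this marginal has log tail probability asymptotic to $-ca^\gamma$, so $a_j\sim R_{n_j}$.

Given the blocks, draw the $X_i$ independently from $f$ conditioned on the slab $\{a_{J_i}<x_1\le a_{J_i+1}\}$. Then $X_i$ has density $f$. Put $Y_i=0$ if $J_i=0$. If $J_i=j\ge1$, let $Y_i$ be $n_j^\kappa$ times the sign of the latest block of level $j$ covering $i$. Here $\kappa=(b-\epsilon)/s$ for a small $\epsilon>0$, and $\kappa=0$ if $s=\infty$.

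*Step 2: the assumptions.* The process is stationary, and $m=0$ by symmetry. If $s<\infty$, then $E|Y_0|^s\le C\sum_jn_j^{-\epsilon}<\infty$. If $s=\infty$, then $|Y_0|\le1$. If $b=1$, then $L_j=1$ and the process is i.i.d.

For $b<1$, delete all blocks starting at times $t\le0$. The observations at times $i\ge l\geq1$ then become independent of those at times $i\le0$. They are unchanged unless a deleted block covers time $l$. Therefore

$$\alpha_l\le2\sum_{j:L_j>l}\frac{L_j}{n_j}\le C\sum_{j:\,n_j^{1-b}>l}n_j^{-b}\le Cl^{-\beta}.$$

Hansen's conditions (5)–(7) require bounds on $f$, on $E(|Y_0|^s|X_0=x)f(x)$, and on the product of $E(|Y_0Y_l|\mid X_0,X_l)$ with the joint density of $(X_0,X_l)$. The first follows from (A.3). On slab $j$ we have $f\le\bar f_j=n_j^{-b+o(1)}$, which gives the second. For the third, $P(J_0=j,J_l=j')\le(p_jp_{j'})^{1/2}$. So on slabs $j,j'\ge1$ the product is at most

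$$\big(n_j^\kappa\bar f_jp_j^{-1/2}\big)\big(n_{j'}^\kappa\bar f_{j'}p_{j'}^{-1/2}\big),$$

which is bounded when $s>2$. It vanishes if $j=0$ or $j'=0$.

*Step 3: inconsistency.* Let $n=n_j$. Let $\mathcal E_j$ be the event that exactly one block of level $j$ meets $\{1,\ldots,n\}$, that it lies inside this set, and that no higher block meets it. Since $L_j=o(n)$ and $\sum_{i>j}(n_j+L_i)/n_i\to0$, we have $P(\mathcal E_j)\to e^{-1}$.

On $\mathcal E_j$, the observations with $U_i>a_j$ are exactly those in this block. In (5), with $\theta$ the first coordinate vector, their total weight is $w=N/(N+D)$, where

$$N=\sum_{U_i>a_j}e^{\tau U_i},\qquad D=\sum_{U_i\le a_j}e^{\tau U_i}.$$

The sign of the block is independent of everything else. So, conditionally on the rest, $|\hat m(\infty\theta)|\ge n^\kappa w$ with probability at least $1/2$. It suffices to show that $n^\kappa w\ge1/2$ on $\mathcal E_j$, outside an event of vanishing probability.

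The ratio $N/D$ is nondecreasing in $\tau$. We may therefore replace $\tau$ by $\tau_0=\gamma c(\zeta R_n)^{\gamma-1}\le\tau$. Write $\omega=\zeta^{\gamma-1}$, so that $\tau_0R_n=b\gamma\omega\ln n$.

Suppose first that $s<\infty$. Then $N\ge L_je^{\tau_0a_j}=n^{1-b+b\gamma\omega+o(1)}$. The maximum of $\tau_0|y|-c|y|^\gamma$ is $b(\gamma-1)\zeta^\gamma\ln n$, so (A.3) gives $ED\le n^{1+b(\gamma-1)\zeta^\gamma+o(1)}$. By Markov's inequality, on $\mathcal E_j$ and outside an event of vanishing probability,

$$n^\kappa w\ge n^{\kappa-b(1-\psi(\zeta))+o(1)}.$$

Because $1-\psi(\zeta)<1/s$, this diverges when $\epsilon$ is small.

Suppose next that $s=\infty$, so that $\zeta>1$ and $1/2<b<1$. By (A.3), the density of $U_0$ is at most $C_{\epsilon'}\exp(-(c-\epsilon')|u|^\gamma)$ for each $\epsilon'>0$. For large $j$, the function $\tau_0u-c|u|^\gamma$ increases on $u\le a_j$. Hence $ED\le n^{1-b+b\gamma\omega+o(1)}$.

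Since $\omega>1$, we can choose $t>1$ with $bt^\gamma<1$ and $t^\gamma-1<\gamma\omega(t-1)$. On $\mathcal E_j$, the number of observations in the block with $U_i>tR_n$ is conditionally binomial. Its mean is

$$L_jP(tR_n<U_0\le a_{j+1})/p_j=n^{1-bt^\gamma+o(1)}\to\infty,$$

where we used $P(U_0>a_{j+1})\le Cn^{-4b}$ and $t^\gamma<2$. Thus $N\ge n^{1-bt^\gamma+b\gamma\omega t+o(1)}$ with conditional probability tending to one. The choice of $t$ and Markov's inequality give $N/D\to\infty$ in conditional probability, so $w\to1$. ■

**Proof of Theorem 6.** The kernel is symmetric with exponential tails, and $m$ and $f$ are bounded. A Taylor expansion therefore gives, uniformly on compact sets,

$$m_h(x)-m(x)=h^2\mu_2\,\frac{\mathrm{div}(f^2\nabla m)(x)}{2f(x)^2}+o(h^2),\qquad\mu_2=\frac{\int u_1^2k(u)\,du}{\int k(u)\,du}.\tag{A.11}$$

Outside a large ball, (A.5) holds with $\epsilon=0$. By Theorem 4 and (1), the stochastic error is $O_p(n^{-\nu})=o_p(h^2)$. This proves part (i).

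For part (ii), suppose that the stated rate is attained. Then (3) holds, so Theorem 5(ii) gives $h\ge h_n^*/2$ along a subsequence. Because

$$\int m\,\mathrm{div}(f^2\nabla m)=-\int f^2|\nabla m|^2\ne0,$$

the leading term in (A.11) is nonzero at some $x_0$. Also $W_{x_0}\le Ch^{-d}$, so Lemma 1 and (1) show that $\hat m(x_0)-m_h(x_0)$ is polynomially small in probability along the subsequence. The error at $x_0$ is then of exact order $h^2\ge(h_n^*)^2/4$, a contradiction. ■

**Proof of Theorem 7.** Fix a unit vector $\theta$, and write (5) as $\hat m(\infty\theta)=\sum_iw_iY_i$. The weights depend only on the $\theta'X_i$, so $\|\hat m(\infty\theta)\|_p\le\sup|m|+\|e_0\|_p$. By uniform integrability, (3) implies $E\hat m(\infty\theta)\to m(\infty\theta)$.

On the other hand, $E\hat m(\infty\theta)=E\sum_iw_i\bar m(\theta'X_i)$, where $\bar m(u)=E(m(X_0)|\theta'X_0=u)$. Given $\theta'X_0=u$, the regressor equals $u\Sigma\theta/(\theta'\Sigma\theta)$ plus a normal vector whose law does not depend on $u$. Hence $\bar m(u)\to m(\infty\,\Sigma\theta)$ as $u\to\infty$.

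For each $M$, the total weight of $\{i:\theta'X_i\le M\}$ is at most $ne^{-\tau}/\#\{i:\theta'X_i>M+1\}\to_p0$. Thus $E\hat m(\infty\theta)\to m(\infty\,\Sigma\theta)$. ■

**Proof of Theorem 8.** Let $Z$ and $Z'$ be independent with law $Q_x$. Define

$$\sigma_x^2=\mathrm{Var}(Z),\qquad g_x=\frac{E(Z-Z')(m(Z)-m(Z'))}{E(Z-Z')^2},$$

so that $g_x$ is the population local slope. A density bounded by $H$ has variance at least $1/(12H^2)$. Lemma 3 therefore gives, for each $\epsilon>0$ and small $h$,

$$\sigma_x^2\ge e^{-2\epsilon\tau\ell}/12.\tag{A.12}$$

We first bound the stochastic error. Since $\tau\ell\le\tau z=\gamma cz^\gamma\le\gamma\ln n$, (A.12) shows that $\inf_x\sigma_x^2\ge n^{-o(1)}$. By (A.8) and $|m(y)|\le C(1+|y|)$, the $Q_x$-expectations of $y$, $y^2$, $m(y)$, and $ym(y)$ are uniformly $O(z^2)=n^{o(1)}$.

Apply the first statement of Theorem 4 to the responses $1$, $X_i$, $X_i^2$, $Y_i$, and $X_iY_i$. In case (a) of Assumption 2 the last requires a slightly smaller $s$, which (7) allows. All the sample local moments then converge uniformly at a polynomial rate. Hence, for some $\nu>0$ and uniformly in $x$,

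$$\tilde m^{(1)}(x)=g_x+O_p(n^{-\nu}),\qquad\tilde m(x)=Em(Z)+g_x(x-EZ)+(1+|x|)\,O_p(n^{-\nu}).$$

We next bound the bias of the slope. The quantity $g_x$ is a weighted average of difference quotients of $m$, with weights proportional to $(Z-Z')^2$. These quotients are bounded because $m'$ is. When both points lie in the interval $B_x$, (A.9) shows that the quotient is uniformly close to $m'(x)$ for small $\eta$ and $h$. By (A.8), and (A.12) with $\epsilon=\delta/8$, the remaining pairs have total weight at most $C\ell^2e^{-\delta\tau\ell/4}$, which tends to zero uniformly. Thus $\sup_x|g_x-m'(x)|\to0$.

Finally, (A.8) gives $E|Z-x^*|=o(\ell)$ uniformly in $x$. Since $m$ is Lipschitz,

$$Em(Z)+g_x(x-EZ)=m(x^*)+g_x(x-x^*)+o(\ell).$$

Because $z\to\infty$ and $m'$ has limits at $\pm\infty$, we also have $m(x)-m(x^*)=(m'(x)+o(1))(x-x^*)$ uniformly. Both $\ell$ and $|x-x^*|$ are at most $1+|x|$, and the second claim follows. ■
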